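# ON THE PART OF A BINARY EXPANSION THAT SEQUENTIAL CONVEXIFICATION MUST RETAIN

Claude

*Autonomous unpublished manuscript*

We study sequential convexification of bounded mixed-integer linear programs with $p\geqslant2$ integer variables in $\{0,\dots,M\}$, $M\geqslant 2$, when part of their binary expansion is projected out after each iteration. For the full and unary expansions, retaining one linear combination of the binary variables gives the convex hull in $p$ iterations. For the compact expansion with $M=2^k-1$ and $k\leqslant p$, finite convergence requires $\Theta(pk)$ combinations in the worst case. If only individual binary variables may be retained, the worst-case numbers are $\Theta(pk)$ for the compact expansion, $\Theta(pM)$ for the full expansion, and exactly $p-1$ for the unary expansion.

## 1. INTRODUCTION

A standard reason for replacing general integer variables by binary variables is that sequential convexification then becomes finite. In this paper we ask how much of the added space must be carried from one iteration to the next to keep this property.

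Let $K=\{x\in\mathbb R^n\mid Ax\leqslant b\}$ be bounded, with $0\leqslant x_j\leqslant M$ for $j=1,\dots,p$. The problem of interest is

$$\text{minimize } c^Tx\quad\text{subject to } x\in K^0=\{x\in K\mid x_1,\dots,x_p\in\mathbb Z\}.\tag{MILP}$$

Throughout, $p\geqslant2$ and $M\geqslant2$ are integers, and logarithms are to base two.

For binary variables, convexifying once in each variable gives $\operatorname{conv}(K^0)$ (Balas 1979, Balas et al. 1993). Balas et al. (1989) study conditions under which other constraints can be imposed sequentially. For general integer variables the process may converge only in the limit (Owen and Mehrotra 2001). Finite constructions are available through binary expansions (Sherali and Adams 1999) and through trees of disjunctions (Chen et al. 2011).

Owen and Mehrotra (2002) showed that an expansion loses its advantage if it is projected out after each integer variable has been treated. They took this to suggest that the hull must be completed in the lifted space before projecting. Their comparison is between retaining everything and retaining nothing. We consider the cases in between, and call the number of auxiliary coordinates that survive a projection the *memory* of the procedure. Table 1 gives our bounds.

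**Table 1.** Worst-case memory needed for finite convergence ($c_0>0$ is an absolute constant).

| Expansion | Linear combinations retained | Individual variables retained |
|---|---|---|
| Compact, $M=2^k-1$ | between $c_0\,p\min\{p,k\}$ and $(p-1)(k-1)$ | between $(p-1)\lfloor k/2\rfloor$ and $(p-1)(k-1)$ |
| Full | $1$ | between $\lfloor p/2\rfloor\lfloor (M+3)/5\rfloor$ and $(p-1)(M-1)$ |
| Unary | $1$ | $p-1$ |

The entries equal to one extend Balas's $p$-step theorem to general integer variables, at the cost of a single continuous variable. The lower bounds hold for pure integer programs, however many iterations are allowed. When individual variables are retained, we also show that no expansion does better than $p-1$. We determine, up to a constant factor, the best memory for expansions of each size. Memory counts dimensions only, and we make no claim about the number of inequalities generated.

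Roy (2007) and Bonami and Margot (2015) generate cuts in an expansion and project them to the original space. Dash et al. (2018) compare expansions by their split closures. The closest work is that of Aprile et al. (2021), who count the binary variables that must be *convexified* to remove given fractional vertices, with the whole expansion present throughout. Cook et al. (1990) and Dash and Günlük (2013) prove infinite rank for split cuts and $t$-branch split cuts, where no auxiliary variables pass between rounds. We borrow their device of following an infeasible point that survives every round. Our measure is analogous to space in proof complexity (Nordström 2013).

The next section defines the procedure, and §3 illustrates it on an example. We treat linear combinations in §4 and individual variables in §5.

## 2. BINARY REFORMULATION AND PARTIAL PROJECTION

### 2.1. Expansions

An *expansion* with $s$ variables is an injective map $\phi:\{0,\dots,M\}\to\{0,1\}^s$. We use its strongest relaxation,

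$$B=\operatorname{conv}\{(t,\phi(t))\mid t=0,\dots,M\}.$$

In the *compact* expansion, $M=2^k-1$ and $\phi(t)$ lists the $k$ binary digits of $t$. In the *full* expansion, $\phi_i(t)=1$ exactly when $t=i$, for $i=0,\dots,M$. In the *unary* expansion (Roy 2007), $\phi_i(t)=1$ exactly when $t\geqslant i$, for $i=1,\dots,M$. In these three cases $B$ is the usual linear relaxation. Let

$$\Omega=\{(x,u)\mid (x_j,u^j)\in B\text{ for }j=1,\dots,p\},\qquad K_B=\{(x,u)\in\Omega\mid x\in K\}.$$

If $u^j$ is binary at a point of $\Omega$, then $x_j$ is an integer and $u^j=\phi(x_j)$. The *lift* of a point $z$ with $z_1,\dots,z_p\in\{0,\dots,M\}$ is $\hat z=(z,\phi(z_1),\dots,\phi(z_p))$.

### 2.2. Convexification with Partial Projection

For $S\subseteq\Omega$ and a linear map $L$, define

$$\mathscr C_j(S)=\operatorname{conv}\{(x,u)\in S\mid u^j\text{ is binary}\},$$

$$\mathscr R_L(S)=\{(x,u)\in\Omega\mid Lu=Lu'\text{ for some }(x,u')\in S\}.$$

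The first operation convexifies all binary variables of $x_j$. The second projects onto $(x,Lu)$ and then reformulates the result. A *schedule* is a finite sequence $(j_1,L_1),\dots,(j_T,L_T)$, used as in Figure 1.

**Figure 1.** Convexification with partial projection.

> $S^0:=K_B$;
>
> for $\tau=1,\dots,T$: $\quad S^\tau:=\mathscr R_{L_\tau}(\mathscr C_{j_\tau}(S^{\tau-1}))$;
>
> return $\operatorname{Proj}_x(S^T)$.

The *memory* of the schedule is the largest rank of the maps $L_\tau$. The schedule is *exact* for $K$ if it returns $\operatorname{conv}(K^0)$. It is a *coordinate schedule* if each $L_\tau$ selects a set $J_\tau$ of binary variables. The two cases compared by Owen and Mehrotra (2002) are $L_\tau=0$ and $L_\tau=I$.

Fix $p$ and the expansion. Let $\mu_{\rm lin}$ be the least $m$ such that every $K$ has an exact schedule of memory at most $m$. Define $\mu_{\rm var}$ in the same way for coordinate schedules, so that $\mu_{\rm lin}\leqslant\mu_{\rm var}$. A schedule may depend on $K$, although those we construct do not.

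The following facts are immediate from the definitions.

**Proposition 1.** *For every schedule and every $\tau\geqslant1$:*

*(a) $S^\tau$ is convex and contains every point of $S^{\tau-1}$ at which $u^{j_\tau}$ is binary. In particular, it contains the lifts of all points of $K^0$.*

*(b) $\operatorname{Proj}_x(S^\tau)\subseteq\operatorname{Proj}_x(S^{\tau-1})$.*

*(c) A point of $\Omega$ with the same value of $(x,L_\tau u)$ as a point of $S^\tau$ belongs to $S^\tau$.*

## 3. TWO SCHEDULES FOR AN EXAMPLE MILP

Let $K=\{x\in[0,2]^2\mid x_1+x_2\leqslant5/2\}$, with both variables integer. The missing inequality is $x_1+x_2\leqslant2$.

First retain nothing, and alternate between $x_1$ and $x_2$. Two iterations give the convex hull of $K^0$ and the point $(3/2,1)$. The next iteration replaces an extra vertex $(1+\varepsilon,1)$ by $(1,1+\varepsilon/(1+\varepsilon))$, and the one after acts symmetrically. The maximum of $x_1+x_2$ after $\tau\geqslant2$ iterations is therefore $2+1/\tau$.

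Now use the full expansion, write $v_0,v_1,v_2$ for the binary variables of $x_2$, and retain $y=v_1+4v_2$. On $\Omega$ we have $y-2x_2+1=v_0+v_2\geqslant|x_2-1|$. Points of $K$ with $x_1$ integer satisfy $x_1+x_2-2\leqslant|x_2-1|$ and $x_1+2x_2\leqslant4$. Convexifying $x_1$ thus gives

$$x_1+3x_2-y\leqslant3,\qquad x_1+2x_2\leqslant4,$$

and both inequalities survive the projection. Convexifying $x_2$ restricts $(x_2,y)$ to $(0,0)$, $(1,1)$, or $(2,4)$. In these cases $x_1$ is at most $2$, $1$, or $0$, respectively, so we have the hull.

The variable $y$ turns the slice $x_2=1$ into a face. We next show that one variable can do this for any number of integer variables at once.

## 4. RETAINING LINEAR COMBINATIONS

### 4.1. One Combination Suffices

Our first main result is the following.

**Theorem 2.** *Suppose some vector $\lambda$ satisfies $\lambda^T\phi(t)=t^2$ for $t=0,\dots,M$. Then the schedule*

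$$j_\tau=\tau,\qquad L_\tau u=\sum_{j=\tau+1}^p\lambda^Tu^j,\qquad \tau=1,\dots,p,$$

*is exact for every $K$, and $\mu_{\rm lin}=1$. This applies to the full expansion ($\lambda_i=i^2$) and the unary expansion ($\lambda_i=2i-1$).*

We derive it from a statement that needs neither binary variables nor bounds. Lifting to a paraboloid is a classical device (Edelsbrunner and Seidel 1986), as is expressing integrality by a concave quadratic (Raghavachari 1969). What we add is that the squares can be subtracted from their sum one at a time, with a convex hull taken after each subtraction.

**Theorem 3.** *Let $K\subseteq\mathbb R^n$ be any set, and let $h_j(x)=\sum_{i=j+1}^px_i^2$. Let $Q_0$ satisfy*

$$\{(x,h_0(x))\mid x\in K^0\}\subseteq Q_0\subseteq\{(x,y)\mid x\in K,\ y\geqslant h_0(x)\},$$

*and for $j=1,\dots,p$ let*

$$Q_j=\operatorname{conv}\{(x,\,y-x_j^2)\mid (x,y)\in Q_{j-1},\ x_j\in\mathbb Z\}.$$

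*Then $\operatorname{conv}(K^0)=\{x\mid(x,0)\in Q_p\}$.*

**Proof.** If $x\in K^0$, then $(x,h_j(x))\in Q_j$ for all $j$. Since $h_p=0$ and $Q_p$ is convex, this gives one inclusion.

For the other, we show by induction on $j$ that each $(x,y)\in Q_j$ has two properties:

(i) $y\geqslant h_j(x)$;

(ii) if $y=h_j(x)$ and $x_{j+1},\dots,x_p$ are integers, then $x\in\operatorname{conv}(K^0)$.

Both hold for $j=0$. For $j\geqslant1$, write $(x,y)$ as a convex combination, with weights $\theta_r>0$, of points $(x^r,y^r-(x^r_j)^2)$, where $(x^r,y^r)\in Q_{j-1}$ and $x_j^r\in\mathbb Z$. By induction and convexity,

$$y=\sum_r\theta_r\big(y^r-(x_j^r)^2\big)\geqslant\sum_r\theta_rh_j(x^r)\geqslant h_j(x).$$

This proves (i). Under the hypothesis of (ii), both inequalities are tight. The first gives $y^r=h_{j-1}(x^r)$ for every $r$. By strict convexity of the square, the second gives $x_i^r=x_i$ for $j<i\leqslant p$. Hence $x_j^r,\dots,x_p^r$ are integers, and $x^r\in\operatorname{conv}(K^0)$ by induction. This proves (ii), and the case $j=p$ is the required inclusion. □

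**Proof of Theorem 2.** Put $L_0u=\sum_{j=1}^p\lambda^Tu^j$ and $Y_\tau=\{(x,L_\tau u)\mid(x,u)\in S^\tau\}$. By convexity, $\lambda^Tu^j\geqslant x_j^2$ on $B$. We may therefore take $Q_0=Y_0$ in Theorem 3.

The set $Y_\tau$ is also the image of $\mathscr C_\tau(S^{\tau-1})$ under $(x,L_\tau u)$. When $u^\tau$ is binary, $x_\tau$ is an integer and $L_\tau u=L_{\tau-1}u-x_\tau^2$. Hence $Y_\tau\subseteq Q_\tau$ by induction. Since $L_p=0$, the schedule is exact.

A schedule of memory zero is a coordinate schedule, so Theorem 7(a) below gives $\mu_{\rm lin}\geqslant1$. □

### 4.2. The Compact Expansion

The square of an integer is not a linear function of its binary digits. We show that no other choice of a few linear functions can take its place.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the compact expansion with $k\geqslant2$ digits has $\mu_{\rm lin}\geqslant c_0\,p\min\{p,k\}$.*

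Together with Theorem 7(b), this gives $\mu_{\rm lin}=\Theta(pk)$ for $k\leqslant p$. The small number of variables is not the cause. Appending the digits of $t^2$ gives an expansion with $3k$ variables to which Theorem 2 applies.

We use a theorem of Lueker (1998); see also da Cunha et al. (2022, Theorem 1). There is an absolute constant $C\geqslant1$ with the following property. Let $0<\varepsilon<1/3$, and draw at least $C\log(1/\varepsilon)$ independent uniform numbers from $[-1,1]$. Then, with probability at least $1-\varepsilon$, every point of $[-1/2,1/2]$ is within $\varepsilon$ of a subset sum.

**Lemma 5.** *There is an absolute constant $\gamma>0$ such that for each integer $N\geqslant2/\gamma$ there are rationals $a_1,\dots,a_N$ with the following property. After any set of at most $\gamma N$ of them is deleted, every point of $[0,1/2]$ is within $2^{1-\gamma N}$ of a subset sum of the rest.*

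**Proof.** Choose $\gamma\in(0,1/2)$ whose binary entropy is less than $1/(2C)$. Put $\varepsilon=2^{-N/(2C)}$, so that $\varepsilon\leqslant2^{-\gamma N}\leqslant1/4$. There are fewer than $1/\varepsilon$ sets that may be deleted, and each leaves at least $N/2=C\log(1/\varepsilon)$ numbers. By Lueker's theorem and the union bound, some real numbers achieve error $\varepsilon$ for all deletions. Round them to rationals with total error at most $\varepsilon$. □

Let $N=\lfloor p/8\rfloor$, and assume for now that $\gamma N\geqslant4$. Form four groups, each consisting of $N$ pairs $(x_r,x_r')$ of variables. Within each group, give the pairs the $N$ coefficients of Lemma 5, and write $a_r$ for the coefficient of pair $r$. Define

$$F(x)=\sum_ra_r(x_r-x_r'),\qquad K=\{x\in[0,M]^p\mid F(x)\leqslant\eta\},$$

where $\eta>0$ is smaller than every positive value of $F$ on $\mathbb Z^p$. Then $F\leqslant0$ on $\operatorname{conv}(K^0)$.

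Since $x$ is a linear function of $u$, we identify $\Omega$ with the cube $[0,1]^{pk}$. A *position* $(r,i)$ consists of the two digits of weight $2^i$ in $x_r$ and $x_r'$. A vector is *diagonal* if its two entries agree at every position and it vanishes on the digits of unpaired variables. Diagonal vertices of the cube are feasible, so every $S^\tau$ contains all diagonal points of the cube.

Fix a schedule of memory $m$. Let $W$ be the space of diagonal vectors whose $x$-value is zero, and let $W_\tau=W\cap\ker L_\tau$. Call a position *pinned* at time $\tau$ if every vector of $W_\tau$ vanishes there, and *loose* otherwise. The entries at positions with $i\leqslant k-2$ form a coordinate system on $W$, and $W_\tau$ has codimension at most $m$ in $W$. Thus

$$\text{at most $m$ positions with $i\leqslant k-2$ are pinned at any time.}\tag{1}$$

For a diagonal vertex $z$ and a set $H$ of positions, let $z+\Delta(z,H)$ be the vertex obtained by setting each position of $H$ to $(1,0)$. The value of $F$ there is

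$$V(H)=\sum_{(r,i)\in H}2^ia_r.$$

We say that $S^\tau$ *admits* $(z,H)$ if it contains $z+\varepsilon\Delta(z,H)$ for some $\varepsilon>0$. It then contains this point for all smaller $\varepsilon>0$ as well.

**Lemma 6.** *Suppose $S^\tau$ admits $(z,H)$ and every position of $H$ is loose at time $\tau\geqslant1$. Then there is a diagonal vertex $z'$ such that $S^\tau$ admits $(z',H')$ whenever $H'\cap H=\emptyset$ and $V(H')\leqslant V(H)$.*

**Proof.** Choose $\kappa\in W_\tau$ that is nonzero at every loose position, and scale it so that $\|\kappa\|_\infty<1$. Let $z'$ equal $z$ at the pinned positions, $0$ where $\kappa>0$, and $1$ where $\kappa<0$. Let $\Phi\subseteq S^\tau$ be the set of diagonal points of the cube that agree with $z$ at the pinned positions. Then $z'+\kappa$ lies in the relative interior of $\Phi$.

Let $\bar z\in\Phi$ be $z$ with the positions of $H$ complemented, and put

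$$v=\bar z-\Delta(z,H)+\Delta(z,H').$$

This vertex equals $(0,1)$ on $H$, $(1,0)$ on $H'$, and $z$ elsewhere. Its $F$-value is $V(H')-V(H)\leqslant0$, so $v\in S^\tau$. With $\varepsilon'=\varepsilon/(1+\varepsilon)$, the set $S^\tau$ therefore contains

$$\frac{z+\varepsilon\Delta(z,H)+\varepsilon v}{1+\varepsilon}=\frac{z+\varepsilon\bar z}{1+\varepsilon}+\varepsilon'\Delta(z,H').$$

The vector $\Delta(z,H')-\Delta(z',H')$ is diagonal and vanishes at the pinned positions. Hence the displayed point equals $w+\varepsilon'\Delta(z',H')$ for some $w$ in the affine hull of $\Phi$.

For small $\theta>0$ we can write $z'+\kappa=\theta w+(1-\theta)w'$ with $w'\in\Phi$. By convexity,

$$z'+\kappa+\theta\varepsilon'\Delta(z',H')\in S^\tau.$$

Subtracting $\kappa$ changes neither $x$ nor $L_\tau u$, and leaves a point of the cube. Proposition 1(c) completes the proof. □

**Proof of Theorem 4.** Let $g=\min\{k-1,\lfloor\gamma N\rfloor-3\}\geqslant1$, and suppose $m\leqslant g(\gamma N-1)$. By (1), at each time $\tau$ there is an index $i\in\{0,\dots,g-1\}$ for which at most $\gamma N-1$ positions $(r,i)$ are pinned. Delete these pairs, and also the pair containing $x_{j_\tau}$, if there is one.

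Apply Lemma 5 with target $\frac38\,2^{-i}$. The error is at most $2^{1-\gamma N}\leqslant\frac18\,2^{-i}$. Thus each group contains a set of loose positions that avoids $x_{j_\tau}$ and has value $V\in[1/4,1/2]$. Take such sets $H_\tau^1,H_\tau^2$ from the first two groups when $\tau$ is odd, and from the last two when $\tau$ is even. Their union $H_\tau$ has $V(H_\tau)\geqslant1/2$.

Since $\eta>0$, the set $S^0$ admits $(z,H_1)$ for every diagonal vertex $z$. Suppose $S^{\tau-1}$ admits $(z,H_\tau)$. Because $H_\tau$ avoids $x_{j_\tau}$, Proposition 1(a) shows that $S^\tau$ admits it too. If $\tau<T$, Lemma 6 gives a vertex $z'$ such that $S^\tau$ admits both $(z',H^1_{\tau+1})$ and $(z',H^2_{\tau+1})$. By averaging, it admits $(z',H_{\tau+1})$.

Hence $S^T$ admits some $(z,H_T)$, and so contains a point with $F>0$. The schedule is not exact, and $\mu_{\rm lin}>g(\gamma N-1)$. This proves the theorem when $p$ exceeds an absolute constant. For smaller $p$, use $\mu_{\rm lin}\geqslant1$ from Theorem 7(a) and decrease $c_0$. □

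## 5. RETAINING INDIVIDUAL VARIABLES

We now turn to coordinate schedules. The following theorem is proved in §§5.1 and 5.2, independently of §4.

**Theorem 7.**

*(a) Every expansion has $\mu_{\rm var}\geqslant p-1$, with equality for the unary expansion.*

*(b) The compact expansion has $(p-1)\lfloor k/2\rfloor\leqslant\mu_{\rm var}\leqslant(p-1)(k-1)$.*

*(c) The full expansion has $\lfloor p/2\rfloor\lfloor(M+3)/5\rfloor\leqslant\mu_{\rm var}\leqslant(p-1)(M-1)$.*

### 5.1. Exact Schedules

A set $J$ of variables of the expansion divides $\{0,\dots,M\}$ into *cells*, where two values share a cell if their images under $\phi$ agree on $J$. Given sets $I_1,\dots,I_R$ of such variables, put $A_0=\emptyset$. Let $A_r$ consist of the values in those $I_r$-cells that are contained in $A_{r-1}$, together with the least and greatest value of every $I_r$-cell. The sequence is a *sweep* if $A_R=\{0,\dots,M\}$, and its *width* is $\max_r|I_r|$.

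The next lemma is the facial property of Balas (1979), carried through a projection.

**Lemma 8.** *Let $f$ be an affine function of $(x,Lu)$ that is nonnegative on $S\subseteq\Omega$, and let $\Phi$ be its zero set. Then $f$ is nonnegative on $\mathscr R_L(\mathscr C_j(S))$, and*

$$\mathscr R_L(\mathscr C_j(S))\cap\Phi=\mathscr R_L(\mathscr C_j(S\cap\Phi)).$$

**Proof.** A convex combination of points of $S$ with positive weights lies in $\Phi$ exactly when all those points do. The operation $\mathscr R_L$ preserves the values of $(x,Lu)$, and hence of $f$. □

**Proposition 9.** *If the expansion has a sweep of width $w$, then some coordinate schedule of memory at most $(p-1)w$ is exact for every $K$. If $R=1$, this schedule has $2p-1$ iterations.*

**Proof.** For a polytope $P$ satisfying the variable bounds, let $G_h(P)=\operatorname{conv}\{x\in P\mid x_h,\dots,x_p\in\mathbb Z\}$. For $h=p,\dots,1$ we construct a schedule $\Sigma_h$ that, started from any $P_B$, returns a subset of $G_h(P)$. It retains at most $w$ variables of each of $x_h,\dots,x_{p-1}$, and no others.

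The schedule $\Sigma_p$ convexifies $x_p$ and retains nothing. For $h<p$, the schedule $\Sigma_h$ has $R$ rounds. Round $r$ first convexifies $x_h$, retaining its variables in $I_r$. It then runs $\Sigma_{h+1}$ with these variables added to every retained set. After round $R$, one more iteration convexifies $x_h$ and retains nothing.

Call a value $t$ *settled* if every point of the current set with $(x_h,u^h)=(t,\phi(t))$ has $x\in G_h(P)$. We show by induction that all values in $A_r$ are settled after round $r$.

Let $S'$ be the set after the first iteration of that round, and let $E$ be an $I_r$-cell. Let $\Phi$ be the face of $\Omega$ on which $u^h$ has the $I_r$-coordinates belonging to $E$. This face is the zero set of a sum of retained terms $u_i^h$ and $1-u_i^h$. By Lemma 8, the round acts separately on the part of the current set that lies in $\Phi$. In particular, $\operatorname{Proj}_x(S'\cap\Phi)$ is the convex hull of the $x$-parts of those points, present at the start of the round, that have $(x_h,u^h)=(t,\phi(t))$ with $t\in E$.

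If $E\subseteq A_{r-1}$, this projection lies in $G_h(P)$. By Proposition 1(b), all values of $E$ are then settled at the end of the round.

If $t=\min E$, then $x_h-t\geqslant0$ on $S'\cap\Phi$. By Lemma 8 again, the rest of the round acts separately on $S'\cap\Phi\cap\{x_h=t\}$. This set is contained in $(P\cap\{x_h=t\})_B$. Starting from a smaller set or retaining more variables can only shrink the result. Its final projection therefore lies in $G_{h+1}(P\cap\{x_h=t\})\subseteq G_h(P)$, and $t$ is settled. The case $t=\max E$ is symmetric.

After round $R$ every value is settled, so the last iteration returns a subset of $G_h(P)$. Thus $\Sigma_1$ is exact. When $R=1$, each level adds two iterations. □

For the compact expansion, any $k-1$ digits leave cells of size two, which gives a sweep with $R=1$. For the full expansion, the variables indexed by $1,\dots,M-1$ leave cells of size at most two. For the unary expansion, take $I_r=\{r\}$ for $r=1,\dots,M$. The cells are $\{0,\dots,r-1\}$ and $\{r,\dots,M\}$, so $A_r\supseteq\{0,\dots,r\}$ by induction. This proves the upper bounds in Theorem 7.

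### 5.2. Lower Bounds

All the lower bounds in this section use one family of pure integer programs. For an integer $\sigma$, let

$$K(\sigma)=\Big\{x\in[0,M]^p\ \Big|\ \sum_jx_j\leqslant\sigma+\tfrac12\Big\},$$

and let $Z(\sigma)$ be the set of its integer points with sum $\sigma$.

Fix a coordinate schedule and an integer $D\geqslant1$. A value $t$ is *open* for a set $J$ if its $J$-cell contains values $t+\alpha$ and $t-\beta$ with $1\leqslant\alpha\leqslant D\leqslant\beta$. For $z\in Z(\sigma)$, an index $l$ is *open at $(z,\tau)$* if $z_l$ is open for the variables of $x_l$ in $J_\tau$. Let $Z_\tau(z)$ consist of the points of $Z(\sigma)$ whose lifts agree with $\hat z$ on $J_\tau$.

**Lemma 10.** *Suppose $z^1,\dots,z^{T+1}\in Z(\sigma)$ satisfy the following for $\tau=1,\dots,T$:*

*(i) at least two indices are open at both $(z^\tau,\tau)$ and $(z^{\tau+1},\tau)$;*

*(ii) $z^{\tau+1}\in Z_\tau(z^\tau)$, and $z^{\tau+1}=\theta z^\tau+(1-\theta)w$ for some $\theta\in(0,1]$ and $w\in\operatorname{conv}Z_\tau(z^\tau)$.*

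*Then the schedule is not exact for $K(\sigma)$. Condition (ii) always holds for a constant sequence.*

**Proof.** Let $\delta(z,l,\alpha)$ be the lift of $z+\alpha e_l$ minus $\hat z$. Let $P_\tau(z)$ be the projection onto the $x$-space of the points of $S^\tau$ that agree with $\hat z$ on $J_\tau$. This set is convex and contains $Z_\tau(z)$. Call $l$ *live at $(z,\tau)$* if $z+\varepsilon e_l\in P_\tau(z)$ for some $\varepsilon>0$.

Suppose first that $l$ is live and open at $(z,\tau)$, with associated numbers $\varepsilon$ and $\beta$. Take $l'\ne l$ and an integer $\alpha$ with $1\leqslant\alpha\leqslant\min\{D,M-z_{l'}\}$. The point $z-\beta e_l+\alpha e_{l'}$ is feasible, because $\alpha\leqslant\beta$. Give its lift weight $\varepsilon'=\varepsilon/(\beta+\varepsilon)$, and give weight $1-\varepsilon'$ to a point of $S^\tau$ witnessing that $l$ is live. The combination has the same $x$-part and the same $J_\tau$-coordinates as $\hat z+\varepsilon'\delta(z,l',\alpha)\in\Omega$. By Proposition 1(c),

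$$\hat z+\varepsilon'\delta(z,l',\alpha)\in S^\tau.\tag{2}$$

If $l'$ is also open, we may choose $z_{l'}+\alpha$ in the cell of $z_{l'}$, and then (2) shows that $l'$ is live. Consequently, if two indices are open and one of them is live, both are live. In that case (2) holds, with some $\varepsilon'>0$, for *every* index $l'$ and every $\alpha$ in the stated range.

We prove by induction that this last conclusion holds for $S^\tau$ with $z=z^{\tau+1}$. For $\tau=0$, take $\varepsilon'=1/(2D)$. For $\tau\geqslant1$, choose $l\ne j_\tau$ among the two indices in (i). Choose $\alpha\in\{1,\dots,D\}$ with $z_l^\tau+\alpha$ in the cell of $z_l^\tau$ at time $\tau$.

By induction, $S^{\tau-1}$ contains a point $\hat z^\tau+\varepsilon\delta(z^\tau,l,\alpha)$ with $\varepsilon>0$. At this point $u^{j_\tau}$ is binary, so it lies in $S^\tau$. It also agrees with $\hat z^\tau$ on $J_\tau$. Hence

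$$z^\tau+\varepsilon\alpha e_l\in P_\tau(z^\tau)=P_\tau(z^{\tau+1}).$$

By (ii) and convexity, $z^{\tau+1}+\theta\varepsilon\alpha e_l$ lies in the same set. Thus $l$ is live at $(z^{\tau+1},\tau)$, and (i) completes the induction.

At $\tau=T$, the live index gives a point of $\operatorname{Proj}_x(S^T)$ whose sum exceeds $\sigma$. □

**Corollary 11.** *If, for some $D$, a value $t$ is open for every set of fewer than $w$ variables, then $\mu_{\rm var}\geqslant(p-1)w$.*

**Proof.** Take $z=(t,\dots,t)$ and $\sigma=pt$. With memory less than $(p-1)w$, at most $p-2$ indices fail to be open at any time. Apply Lemma 10 to the constant sequence. □

**Proof of the lower bounds in Theorem 7.** For (a), take $t=D=w=1$ in Corollary 11.

For (b), take $w=\lfloor k/2\rfloor$, $D=2^w$, and $t=2^k-2^w$. The lowest $w$ digits of $t$ are zeros and the other $k-w$ are ones. A set of fewer than $w$ digits misses a digit of each kind. Changing the zero gives $\alpha\leqslant D$, and changing the one gives $\beta\geqslant D$.

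For (c) the point must move. Put $\rho=\lfloor(M-2)/5\rfloor$, $\nu=3\rho+1$, and $D=\rho+1$. Form $\lfloor p/2\rfloor$ pairs of variables, and set any remaining variable to zero. Each pair takes values $(\nu+o,\nu-o)$ for an integer *offset* $o$, so $\sigma=2\nu\lfloor p/2\rfloor$. All offsets with $|o|\leqslant2\rho+1$ respect the bounds.

An offset is *blocked* at time $\tau$ if $J_\tau$ contains the binary variable for either of its two values. A pair is *light* at time $\tau$ if $J_\tau$ contains at most $\rho$ of its binary variables. A light pair has at most $\rho$ blocked offsets. If the memory is less than $\lfloor p/2\rfloor(\rho+1)$, some pair is light at every time.

For each pair, divide $1,\dots,T+1$ into blocks by cutting between $\tau$ and $\tau+1$ whenever the pair is light at time $\tau$. On each block use one offset in $[-\rho,\rho]$ that is unblocked at the light times delimiting the block. There are at most two such times and $2\rho+1$ candidates, so this is possible. These choices define $z^1,\dots,z^{T+1}$.

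Consider a pair that is light at time $\tau$. For each of its two variables, the values whose binary variables are not retained form one cell. This cell omits at most $\rho$ values. It contains the variable's values in $z^\tau$ and $z^{\tau+1}$, which lie in $[2\rho+1,4\rho+1]$. For either value $t$, it therefore meets both $[t+1,t+\rho+1]$ and $[t-2\rho-1,t-\rho-1]$. This gives (i).

Only light pairs change between $\tau$ and $\tau+1$, and they stay in their cells, so $z^{\tau+1}\in Z_\tau(z^\tau)$. Each light pair has an unblocked offset in $[-2\rho-1,-\rho-1]$ and another in $[\rho+1,2\rho+1]$. Thus $\operatorname{conv}Z_\tau(z^\tau)$ contains $z^{\tau+1}+\varepsilon(z^{\tau+1}-z^\tau)$ for small $\varepsilon>0$, which gives (ii). Lemma 10 now proves (c), since $\rho+1=\lfloor(M+3)/5\rfloor$. □

### 5.3. Trade-offs for General Expansions

The unary expansion attains the least memory, but it has $M$ variables and our schedule for it is long. The next theorem shows that small memory forces both a large expansion and a long schedule.

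**Theorem 12.** *Let $\ell=\lceil\log(M+1)\rceil$.*

*(a) Let $s\geqslant\ell$ and $\omega=\ell/\log(1+s/\ell)$. The least value of $\mu_{\rm var}$ over expansions with at most $s$ variables lies between $(p-1)\lceil\omega/64\rceil$ and $2(p-1)\lceil2\omega\rceil$.*

*(b) There is a $\sigma$ such that, for every expansion, an exact coordinate schedule for $K(\sigma)$ with memory $m$ and $T$ iterations satisfies*

$$2^m\,T\geqslant p^{-2}\big(\sqrt{M+1}\,/3\big)^{p-1}.$$

**Proof.** Take $D=\lfloor\sqrt{M+1}\rfloor$. In any cell, at most $D$ values have no member of the cell at least $D$ below them. The values with no member of the cell at distance $1,\dots,D$ above them are more than $D$ apart, so there are at most $D+1$ of them. Hence

$$\text{at most }3\cdot2^{|J|}\sqrt{M+1}\text{ values fail to be open for }J.\tag{3}$$

For the lower bound in (a), let $w=\lfloor\omega/64\rfloor$. If $w=0$, use Theorem 7(a). Otherwise $\ell\geqslant\omega\geqslant64$. There are at most $(\mathrm es/w)^w$ sets of at most $w$ variables. Put $\Lambda=\log(1+s/\ell)\geqslant1$. Since $w\log(2\mathrm es/w)$ increases in $w$ for $w\leqslant s$,

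$$w\log\frac{2\mathrm es}{w}\leqslant\frac{\ell}{64\Lambda}\log\frac{128\,\mathrm e\Lambda s}{\ell}\leqslant\frac{\ell}{64\Lambda}\big(\log(128\,\mathrm e)+2\Lambda\big)<\frac\ell6.$$

Moreover, $3\cdot2^{\ell/6}<2^{(\ell-1)/2}<\sqrt{M+1}$. By (3), some value is open for all these sets. Corollary 11 gives $\mu_{\rm var}\geqslant(p-1)(w+1)$.

For the upper bound in (a), write $t$ in base $q=\lfloor s/\ell\rfloor+1$ using $d=\lceil\ell/\log q\rceil$ digits, and expand each digit in unary. This takes $d(q-1)\leqslant s$ variables. For each $r=0,\dots,M$, at most $2d$ of them determine whether each digit of $t$ is less than, equal to, or greater than the corresponding digit of $r$. Every resulting cell lies below $r$, lies above $r$, or equals $\{r\}$. These sets, in order of increasing $r$, form a sweep of width at most $2d$. Since $q^2\geqslant1+s/\ell$, we have $d\leqslant\lceil2\omega\rceil$, and Proposition 9 applies.

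For (b), choose $\sigma$ with

$$|Z(\sigma)|\geqslant\frac{(M+1)^p}{pM+1}\geqslant\frac{(M+1)^{p-1}}p.$$

If the schedule is exact, Lemma 10 shows that for each $z\in Z(\sigma)$ there is a time at which some $p-1$ indices are not open. Those $p-1$ coordinates determine $z$. By (3), each time and each choice of indices account for at most $2^m(3\sqrt{M+1})^{p-1}$ points. There are $pT$ such choices, and the bound follows. □

Suppose $T$ is bounded by a fixed polynomial in $p$ and $M=2^k-1$, and let both $p$ and $k$ grow. Part (b) then requires memory $(1/2-o(1))pk$, whatever the expansion. The compact expansion achieves memory $(p-1)(k-1)$ in $2p-1$ iterations. Among such short coordinate schedules it is therefore within a factor $2+o(1)$ of the best possible.

## 6. CONCLUSIONS

We have shown that finite convergence does not require completing the hull in the full lifted space. One continuous variable, holding the sum of squares of the integer variables not yet treated, is enough. The full and unary expansions contain this variable as a linear combination. For the compact expansion the suggestion of Owen and Mehrotra (2002) is correct up to a constant factor. In the worst case a constant fraction of its variables must be retained, and for $k\leqslant p$ this remains true of linear combinations.

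Two gaps remain. The bounds in Theorem 7(b) and (c) differ by constant factors. When $k$ is much larger than $p$, we have not determined the order of $\mu_{\rm lin}$ for the compact expansion. We have also not tested whether the variable of Theorem 3 yields useful cuts in computation.
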